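# Pattern Controllability of Linear Ensemble Systems: A Spectral Criterion, Hecke Groups, and Undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A population of systems is pattern controllable if a broadcast input can shape the distribution of its states, regardless of which member goes where. We characterize this property for linear ensembles with bounded Borel coefficients, unlabeled full-state measurements, weak convergence of distributions, and free terminal time. Two of the conditions are checked one eigenvalue at a time. The third is global. For a single input or a constant input matrix, it excludes rigid subpopulations, which are analogues of strongly ergodic components. We then exhibit an analytic ensemble of stable second-order plants, depending on a constant $c>0$, that for algebraic $c$ is pattern controllable exactly when $c\ge2$ or $c=2\cos(\pi/q)$ for an integer $q\ge3$. Finally, we prove that pattern controllability is undecidable for stable fourth-order single-input ensembles whose poles are piecewise affine in two parameters.

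## I. Introduction

When one signal drives a heterogeneous population, the goal is often to produce a distribution of states, and the identities of the members do not matter. Li and Zhang [1], building on the unlabeled measurements of [2], formalized this goal as *pattern controllability*. They showed that it follows from ensemble controllability. They also pointed out that the converse is not to be expected, since many ensemble states have the same distribution.

For linear ensembles, the labeled problem has a substantial theory. It reduces to polynomial approximation [3], and eigenvalues shared by different members are a basic obstruction [4]–[6]. Real-analytic ensembles with two or more parameters are never $L^p$-controllable for $p\ge2$ [7]. None of these obstructions decides the unlabeled problem, in which the controller may also choose the assignment of members to destinations.

In this paper, we ask how much that freedom is worth: *which linear ensembles are pattern controllable, and is there a finite test, like the Kalman rank condition, that recognizes them?* For full-state measurements and the weak topology, Theorem 2 answers the first question for all bounded Borel coefficients. To our knowledge, no necessary and sufficient condition was previously available. For a single input or a constant input matrix, Theorem 3 also determines which generic finite patterns can be reached, provided that point masses can. The second question has a negative answer. Pattern controllability can depend on the discreteness of a Hecke group (Theorem 4), and it is undecidable (Theorem 5).

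The mechanism is as follows. Members that share an eigenvalue may be forced to go to the same cluster. Each member has several eigenvalues, so these constraints propagate along chains. What matters is whether the population can be cut into small pieces while breaking few constraints.

This differs from distribution steering by state feedback [8], where members receive different inputs. The closest ideas come from other fields. One is the extraction of common bits from correlated observations, due to Gács and Körner [9] and Witsenhausen [10]. Another is the theory of asymptotically invariant sets of Connes, Weiss, Schmidt, and Jones [11]–[13].

Section II describes the reachable states. Section III establishes the criterion, and Section IV derives its arithmetic and computational consequences. Two technical proofs are in the appendices.

## II. Pattern Control of Linear Ensemble Systems

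In this section, we formulate the problem and decompose the reachable states over the spectrum. We then isolate the role of the initial state.

### A. Linear Ensembles with Unlabeled Measurements

Let $\lambda$ be a Borel probability measure on a compact set $\Omega\subset\mathbb R^d$, and let $A:\Omega\to\mathbb R^{n\times n}$ and $B:\Omega\to\mathbb R^{n\times m}$ be bounded and Borel. We consider

$$
\Sigma:\qquad \frac{d}{dt}x_t(\beta)=A(\beta)x_t(\beta)+B(\beta)u(t),\qquad \mu_t=(x_t)_\#\lambda,
$$

with integrable inputs $u$. The state space is $L^0=L^0(\lambda;\mathbb R^n)$ with the metric $\int\min(1,|x-y|)\,d\lambda$. Thus *ensemble controllability* refers to convergence in measure, as in the proof of [1, Theorem 1]. Probability measures on $\mathbb R^n$ carry the weak topology.

**Definition 1 (Pattern controllability).** A probability measure is *reachable from* $x_0\in L^0$ if it lies in the closure of the output measures $\mu_T$ obtained from $x_0$ over all $T>0$ and all inputs. It is *reachable* if it is reachable from $0$. The system is *pattern reachable* if every probability measure is reachable, and *pattern controllable* if every probability measure is reachable from every $x_0$.

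We quantify over initial states because the initial measure does not determine the evolution.

### B. Spectral Description of the Reachable States

Let $\sigma(\beta)$ be the spectrum of $A(\beta)$. For $z\in\sigma(\beta)$, let $P_z(\beta)$ be the spectral projection, and put

$$
N_z=(A-zI)P_z,\qquad K_z=[\,P_zB,\ N_zB,\ \dots,\ N_z^{n-1}B\,].
$$

These matrices are Borel in $(\beta,z)$, and $N_z^n=0$. Disintegration [14] gives a finite, compactly supported measure $\nu$ on $\mathbb C$ and a Borel family of probability measures $\lambda_z$ on $\Omega$ such that

$$
\int_\Omega\sum_{z\in\sigma(\beta)}g(\beta,z)\,d\lambda(\beta)=\int_{\mathbb C}\int_\Omega g(\beta,z)\,d\lambda_z(\beta)\,d\nu(z)\tag{1}
$$

for Borel $g\ge0$. Here $\lambda_z$ is carried by the members that have the eigenvalue $z$. Statements about almost every $z$ refer to $\nu$. Define

$$
V_z=\{K_z\xi:\ \xi\in\mathbb C^{nm}\}\subset L^0(\lambda_z;\mathbb C^n).
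$$

This space is $N_z$-invariant. Like every finite-dimensional subspace of $L^0(\lambda_z;\mathbb C^n)$, it is closed and carries its usual topology. Let $\rho_z(\phi)$ be the distance from $\phi$ to $V_z$ in the metric $\int\min(1,|\phi-\phi'|)\,d\lambda_z$.

**Proposition 1.** *The closure $V\subset L^0$ of the states attained from $0$ at time $T>0$ is independent of $T$. A state $x$ belongs to $V$ if and only if $P_zx\in V_z$ for almost every $z$. Moreover,*

$$
\operatorname{dist}(x,V)\le\int\rho_z(P_zx)\,d\nu(z).\tag{2}
$$

*Proof.* See Appendix A. ∎

### C. Dependence on the Initial State

Call $z$ *full* if $P_z\phi\in V_z$ for every $\phi\in L^0(\lambda_z;\mathbb C^n)$. It suffices to test the countably many functions $\mathbf 1_Ge_i$, where $G$ ranges over a countable algebra generating the Borel sets. Hence $\Sigma$ is ensemble controllable if and only if almost every $z$ is full. Pattern controllability requires only the corresponding stabilizability condition:

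> **(S)** Almost every $z$ with $\operatorname{Re}z\ge0$ is full.

**Proposition 2.** *The system is pattern controllable if and only if it is pattern reachable and satisfies* (S).

*Proof.* Suppose that $\Sigma$ is pattern controllable, and take $x_0=\mathbf 1_Ge_i$. Since $\delta_0$ is reachable from $x_0$, there are $T_l>0$ and $y_l\in V$ with $e^{T_lA}x_0+y_l\to0$ almost everywhere. By (1), for almost every $z$,

$$
e^{zT_l}e^{T_lN_z}P_zx_0+P_zy_l\to0
$$

in the finite-dimensional space $U=V_z+\operatorname{span}_k\{N_z^kP_zx_0\}$. Let $w$ be the class of $P_zx_0$ in $U/V_z$. If $w\ne0$, take the largest $k$ with $N_z^kw\neq0$. Applying $N_z^k$ gives $e^{zT_l}N_z^kw\to0$, so $\operatorname{Re}z<0$. This proves (S).

Conversely, let $\Pi=\sum_{\operatorname{Re}z\ge0}P_z$, which is real. For every $x_0$, condition (S) and Proposition 1 give $e^{TA}\Pi x_0\in V$. Also $e^{TA}(I-\Pi)x_0\to0$ pointwise as $T\to\infty$. Every element of $V$ can therefore be approximated from $x_0$. ∎

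**Remark 1.** The free terminal time matters. If every initial state can be steered arbitrarily close to $\delta_0$ at a fixed time $T$, then $e^{TA}L^0\subset V$, and $\Sigma$ is already ensemble controllable.

## III. A Spectral Criterion for Pattern Controllability

To form finitely many clusters, the controller must divide the population among them. In this section, we measure how far such a division is from being compatible with the spectrum, and we show that this quantity governs pattern controllability.

### A. Colorings and Their Leakage

A Borel set $S\subset\Omega$ is *addressable at $z$* if $\mathbf 1_SP_zv\in V_z$ for every $v\in\mathbb R^n$. By Proposition 1, all point masses are reachable exactly when the following consensus condition holds:

> **(C)** $\Omega$ is addressable at almost every $z$.

A *coloring* is a Borel map $\kappa$ from $\Omega$ to a finite set. It is addressable at $z$ if all its color classes are. For colors $1,\dots,k$ and $\mathbf v=(v_1,\dots,v_k)\in(\mathbb R^n)^k$, we write $v_\kappa$ for the state $\beta\mapsto v_{\kappa(\beta)}$.

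**Definition 2 (Leakage).** Assume (C). The *leakage* of $\kappa$ is

$$
\mathcal L(\kappa)=\int\mathcal L_z(\kappa)\,d\nu(z),\qquad
\mathcal L_z(\kappa)=\min\{\lambda_z(\kappa\ne\kappa'):\ \kappa'\text{ addressable at }z\}.
$$

For a set $E$, we put $\mathcal L(E)=\mathcal L(\mathbf 1_E)$.

Disjoint unions of addressable sets are addressable, so $\kappa'$ may be taken to use the colors of $\kappa$. The minimum then exists by part (a) below. Measurability in $z$ is checked in Appendix B.

**Lemma 1.** *Assume* (C).

*(a) For almost every $z$, there are at most $M=2^{n^2m}$ addressable sets, up to $\lambda_z$-null sets.*

*(b) Merging colors does not increase leakage, and $|\mathcal L(\kappa)-\mathcal L(\kappa')|\le n\lambda(\kappa\ne\kappa')$.*

*(c) If $B$ is constant or $m=1$, the joint coloring $(\kappa,\kappa')$ has leakage at most $\mathcal L(\kappa)+\mathcal L(\kappa')$.*

*Proof.* (a) The map $g\mapsto gP_z$ is injective on scalar functions and sends addressable indicators into $V_z^n$. These indicators therefore span a space of dimension at most $n^2m$. Any finite family of them is distinguished by its values on at most $n^2m$ atoms of the algebra it generates.

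(b) This follows from the definition and (1).

(c) It suffices to show that addressable sets are closed under intersection. This holds if $\mathbf 1_SV_z\subset V_z$ for each addressable $S$. By $N_z$-invariance, we only need the columns of $\mathbf 1_SP_zB$ to lie in $V_z$. For constant $B$, this is immediate.

For $m=1$, condition (C) gives polynomials $r_i$ with $P_ze_i=r_i(N_z)P_zB$. Some $r_i(0)$ is nonzero, since the nilpotent map $N_z$ cannot map the range of $P_z$ onto itself. Inverting this $r_i(s)$ modulo $s^n$ gives a polynomial $r$ with $P_zB=r(N_z)P_ze_i$. Hence $\mathbf 1_SP_zB=r(N_z)\mathbf 1_SP_ze_i\in V_z$. ∎

Special cluster locations can conceal constraints, so we need a notion of general position. Call $\mathbf v$ *generic* if, for almost every $z$:

- **(G1)** $P_zv_1,\dots,P_zv_k$ are pairwise distinct $\lambda_z$-almost everywhere;
- **(G2)** every coloring $\kappa$ with $P_zv_\kappa\in V_z$ is addressable at $z$.

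**Lemma 2.** *Under* (C), *Lebesgue-almost every $\mathbf v$ is generic.*

*Proof.* See Appendix B. ∎

**Example 1 (Companion ensembles).** Let $\chi_\beta$ be real monic polynomials of degree $n$ with bounded Borel coefficients. Identify $\mathbb R^n$ with the polynomials in $s$ of degree less than $n$. Let $A(\beta)$ be multiplication by $s$ modulo $\chi_\beta$, and let $B$ be the constant polynomial $1$. This is the single-input controllability canonical form, and its poles are the roots of $\chi_\beta$.

Since $v=v(A)B$ for every $v\in\mathbb R^n$, condition (C) holds, and

$$
P_zv\equiv v(z)P_zB\pmod{\operatorname{ran}N_z}.
$$

In particular, $P_zB\notin\operatorname{ran}N_z$, because $\operatorname{ran}N_z\ne\operatorname{ran}P_z$. Thus $P_zv_\kappa\in V_z$ forces the number $v_{\kappa(\beta)}(z)$ to be constant $\lambda_z$-almost everywhere. It follows that only null and conull sets are addressable, and

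$$
\mathcal L(\kappa)=\min_\psi\int_\Omega\#\{z\in\sigma(\beta):\psi(z)\ne\kappa(\beta)\}\,d\lambda(\beta),\tag{3}
$$

where $\psi$ ranges over the Borel colorings of $\mathbb C$. If $\nu$ has no atoms, then *every* tuple of distinct points is generic, since distinct polynomials agree at only finitely many $z$.

### B. Necessary and Sufficient Conditions

**Theorem 1 (Reachability of cluster patterns).** *Assume* (C), *and let $(p_1,\dots,p_k)$ be a probability vector. The following are equivalent:*

*(i) There are colorings $\kappa_l:\Omega\to\{1,\dots,k\}$ with $\mathcal L(\kappa_l)\to0$ and $\lambda(\kappa_l=j)\to p_j$ for all $j$.*

*(ii) The measure $\sum_jp_j\delta_{v_j}$ is reachable for every $\mathbf v$.*

*(iii) This measure is reachable for some generic $\mathbf v$.*

*Proof.* If $\kappa'$ is addressable at $z$, then $P_zv_{\kappa'}\in V_z$. Hence $\rho_z(P_zv_\kappa)\le\mathcal L_z(\kappa)$, and (2) gives $\operatorname{dist}(v_\kappa,V)\le\mathcal L(\kappa)$. So (i) implies (ii). Lemma 2 shows that (ii) implies (iii).

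Assume (iii), and choose $x_l\in V$ whose distributions converge to $\sum_jp_j\delta_{v_j}$. The points $v_j$ are distinct by (G1). Let $\kappa_l(\beta)$ be the first index of a point $v_j$ nearest to $x_l(\beta)$. Then $\lambda(\kappa_l=j)\to p_j$, and $x_l-v_{\kappa_l}\to0$ in measure. Pass to a subsequence converging almost everywhere.

Fix $z$ for which this convergence holds $\lambda_z$-almost everywhere, all $P_zx_l$ lie in $V_z$, and (G1) and (G2) hold. Almost every $z$ qualifies. The sequence $P_zx_l$ is pointwise bounded almost everywhere, so it is bounded in the finite-dimensional space $V_z$.

Every subsequence therefore has a further subsequence along which $P_zx_l$, and hence $P_zv_{\kappa_l}$, converges $\lambda_z$-almost everywhere to some $\phi\in V_z$. Along it, (G1) makes $\kappa_l(\beta)$ eventually constant, with value $\kappa'(\beta)$, say. Since $P_zv_{\kappa'}=\phi$, the coloring $\kappa'$ is addressable by (G2). Thus $\mathcal L_z(\kappa_l)\to0$ along this further subsequence, and consequently along the whole sequence. Dominated convergence proves (i). ∎

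The remaining condition says that the population can be fragmented:

> **(F)** For every $\varepsilon>0$, there is a coloring with leakage less than $\varepsilon$ whose classes all have measure less than $\varepsilon$.

**Theorem 2 (Characterization).** *The system $\Sigma$ is pattern reachable if and only if* (C) *and* (F) *hold. It is pattern controllable if and only if* (S), (C), *and* (F) *hold.*

*Proof.* Reachability of point masses gives (C). Theorem 1 with $p_j=1/k$ and large $k$ then gives (F).

Conversely, by merging the classes in (F), we approximate any probability vector without increasing leakage. Theorem 1 makes every finitely supported probability measure reachable, and these measures are dense. The second assertion follows from Proposition 2. ∎

**Corollary 1.** *A companion ensemble with all poles in the open left half-plane is pattern controllable if and only if, for every $\varepsilon>0$, there is a finite Borel partition $\{Z_j\}$ of $\mathbb C$ such that*

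$$
\sum_j\lambda\{\beta:\sigma(\beta)\subset Z_j\}>1-\varepsilon,\qquad
\max_j\lambda\{\beta:\sigma(\beta)\subset Z_j\}<\varepsilon .
$$

*Proof.* Conditions (S) and (C) hold. Given a coloring as in (F) with tolerance $\varepsilon/2$, take the classes of a minimizer in (3). Conversely, give $\beta$ the color $j$ if $\sigma(\beta)\subset Z_j$, and use one additional color for the remaining members. The leakage is less than $n\varepsilon$. ∎

For instance, $\dot x=(\beta^2-2)x+u$, with $\beta$ uniform on $[-1,1]$, is pattern controllable, although every state attained from $0$ is even. In the opposite direction, some obstructions survive any choice of actuators.

**Corollary 2.** *Let $\lambda$ be normalized Lebesgue measure. Suppose that, near an interior point of $\Omega$, the matrix $A$ has two real $C^1$ eigenvalue branches $a_1,a_2$ with independent gradients. Then $\Sigma$ is not pattern reachable, for any $m$ and $B$.*

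*Proof.* Choose an open set $W$ and a bounded interval $J$ such that $(a_1,a_2)$ maps $W$ into $J^2$ and $(a_1,a_2)_\#(\lambda|_W)$ has density at most some constant $C$. Suppose that (C) and (F) hold, and take $\kappa$ as in (F).

Let $H(z)$ consist of the $M$ colors of largest $\lambda_z$-measure, with ties broken in a fixed order. By Lemma 1(a), $\lambda_z(\kappa\notin H(z))\le\mathcal L_z(\kappa)$. Thus, by (1), outside a set of measure less than $\varepsilon$ we have $\kappa(\beta)\in H(z)$ for all $z\in\sigma(\beta)$.

Put $J_j=\{z\in J:j\in H(z)\}$, so that $\sum_j|J_j|\le M|J|$. The nonexceptional part of class $j$ in $W$ has measure at most $\min(\varepsilon,C|J_j|^2)\le\sqrt{C\varepsilon}\,|J_j|$. Therefore

$$
\lambda(W)\le\varepsilon+\sqrt{C\varepsilon}\,M|J|,
$$

which is false for small $\varepsilon$. ∎

### C. Rigid Subpopulations

When Lemma 1(c) applies, any failure of (F) can be located in a fixed part of the population.

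**Definition 3 (Rigidity).** A Borel set $R$ is *rigid* if $\lambda(R)>0$, $\mathcal L(R)=0$, and

$$
\mathcal L(F_l)\to0\quad\Longrightarrow\quad\lambda(R\cap F_l)\,\lambda(R\setminus F_l)\to0 .
$$

This is strong ergodicity [11], [12], with leakage in place of displacement under a group. Taking constant sequences shows that two rigid sets are equal or disjoint, up to null sets. They therefore form an at most countable, possibly empty, family $\{R_i\}$.

**Theorem 3 (Packing of rigid subpopulations).** *Assume* (C), *and let $B$ be constant or $m=1$. For generic $\mathbf v$, the probability measure $\sum_{j=1}^kp_j\delta_{v_j}$ is reachable if and only if there is an assignment $i\mapsto\alpha(i)\in\{1,\dots,k\}$ with*

$$
\sum_{i:\,\alpha(i)=j}\lambda(R_i)\le p_j\qquad(j=1,\dots,k).\tag{4}
$$

*In particular,* (F) *holds if and only if there is no rigid set.*

*Proof.* Let $\Omega_0=\Omega\setminus\bigcup_iR_i$. Lemma 1(b) and (c) give $\mathcal L(\Omega_0)=0$. We first show that $\Omega_0$ can be fragmented, which parallels a classical fact about group actions [13]. Put

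$$
Q(\kappa)=\sum_j\lambda(\Omega_0\cap\{\kappa=j\})^2,\qquad
Q_\delta=\inf_{\mathcal L(\kappa)<\delta}Q(\kappa),\qquad Q_0=\lim_{\delta\downarrow0}Q_\delta .
$$

Suppose that $Q_0>0$, and choose $\kappa_l$ with $\mathcal L(\kappa_l)\to0$ and $Q(\kappa_l)\to Q_0$. Let $E_l$ be a largest set among the $\Omega_0\cap\{\kappa_l=j\}$. Then $\lambda(E_l)\ge Q(\kappa_l)$ and $\mathcal L(E_l)\to0$. Along a subsequence, $\mathbf 1_{E_l}$ converges weakly in $L^2$ to some $g$ with $0\le g\le\mathbf 1_{\Omega_0}$ and $\int g\,d\lambda\ge Q_0$.

If $\mathcal L(F)<\delta$, then $(\kappa_l,\mathbf 1_F)$ has leakage less than $\delta$ for large $l$. Hence

$$
Q_\delta\le Q(\kappa_l)-2\lambda(E_l\cap F)\lambda(E_l\setminus F),
$$

and in the limit

$$
2\int_Fg\,d\lambda\int_{\Omega\setminus F}g\,d\lambda\le Q_0-Q_\delta.\tag{5}
$$

Take $F=E_l$, let $l\to\infty$, and then let $\delta\to0$. This gives $\int g^2\,d\lambda\cdot\int g(1-g)\,d\lambda=0$, so $g=\mathbf 1_R$ for a set $R\subset\Omega_0$ of positive measure. Weak convergence now implies $\lambda(E_l\triangle R)\to0$, so $\mathcal L(R)=0$. By (5), $R$ is rigid, contradicting the definition of $\Omega_0$. Thus $Q_0=0$.

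Suppose that (4) holds. Give $R_i$ the color $\alpha(i)$, and give $\Omega_0$ an extra color. This coloring has zero leakage by Lemma 1. Join it with a coloring for which $\mathcal L$ and $Q$ are small. Then distribute the small pieces of $\Omega_0$ among the $k$ colors to fill the deficits in (4), which sum to $\lambda(\Omega_0)$. This verifies Theorem 1(i).

Conversely, take $\kappa_l$ as in Theorem 1(i). By rigidity and a diagonal argument, there are a subsequence and indices $\alpha(i)$ with $\lambda(R_i\cap\{\kappa_l=\alpha(i)\})\to\lambda(R_i)$ for every $i$. This gives (4).

Finally, (4) is solvable for all probability vectors exactly when there is no rigid set. The last assertion follows from Theorems 1 and 2. ∎

## IV. Arithmetic and Computational Consequences

We now show that (F) is delicate even for stable companion ensembles of low order. For these systems (S) and (C) are automatic, so pattern controllability is equivalent to (F).

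### A. Second-Order Plants and Hecke Groups

For $c>0$, let $\Sigma_c$ be the second-order companion ensemble with $\beta$ uniform on $[-\pi/2,\pi/2]$ and poles

$$
a_1(\beta)=\cos4\beta-2,\qquad
a_2(\beta)=\frac{4\cos^2\beta}{4\cos^2\beta+(2\sin\beta-c\cos\beta)^2}-5 .
$$

The poles are analytic in $(\beta,c)$ and lie in the disjoint intervals $[-3,-1]$ and $[-5,-4]$. We use three known results.

1. For $c>0$, the subgroup $\Gamma_c$ of $\mathrm{PSL}_2(\mathbb R)$ generated by $t\mapsto t+c$ and $t\mapsto-1/t$ is discrete exactly when $c\ge2$ or $c=2\cos(\pi/q)$ for an integer $q\ge3$ (Hecke [15]).

2. A discrete subgroup of $\mathrm{PGL}_2(\mathbb R)$ acts amenably on the projective line with its Lebesgue measure class [16, Section 4.3]. Outside a null set, its orbit relation is therefore an increasing union of Borel equivalence relations with finite classes (Connes, Feldman, and Weiss [17]).

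3. A dense subgroup $\Gamma<\mathrm{SL}_2(\mathbb R)$ with algebraic entries acts strongly ergodically on $\mathrm{SL}_2(\mathbb R)$ by left translation (Boutonnet, Ioana, and Salehi Golsefidy [18, Theorems A and 7.1]). That is, if $\eta$ is a probability measure equivalent to Haar measure and $\eta(\gamma F_l\triangle F_l)\to0$ for all $\gamma\in\Gamma$, then $\eta(F_l)(1-\eta(F_l))\to0$.

**Theorem 4.** *No $\Sigma_c$ is ensemble controllable. Moreover:*

*(a) If $c\ge2$ or $c=2\cos(\pi/q)$ for an integer $q\ge3$, then $\Sigma_c$ is pattern controllable.*

*(b) For every other algebraic $c>0$, the only reachable measures with finite support are the point masses.*

*Proof.* If $x\in V$, the polynomial $x(\beta)$ evaluated at $a_1(\beta)$ is almost everywhere an even function of $\beta$. Hence $V\ne L^0$.

Identify $\Omega$ with the projective line through $t=\tan\beta$. The level sets of $a_1$ and $a_2$ are the orbits of the finite groups

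$$
G_1=\{t,-t,1/t,-1/t\},\qquad G_2=\{t,c-t\},
$$

respectively. Together these generate a group $\Gamma_c^*$ containing $\Gamma_c$ with index two. By (3),

$$
\mathcal L(\kappa)=\sum_{i=1}^2\min_\psi\lambda(\kappa\ne\psi\circ a_i).
$$

The $i$th term is at most $\sum_{\gamma\in G_i}\lambda(\kappa\ne\kappa\circ\gamma)$. Conversely, each summand is bounded by a constant times that term, because $\gamma$ preserves $a_i$ and distorts $\lambda$ by a bounded factor. Passing to words in the generators gives

$$
\mathcal L(\kappa_l)\to0\iff\lambda(\kappa_l\ne\kappa_l\circ\gamma)\to0\ \text{ for every }\gamma\in\Gamma_c^*.\tag{6}
$$

(a) The group $\Gamma_c^*$ is discrete. Let $\mathcal R_l$ be the increasing relations provided by result 2. The map sending $\beta$ to the least element of its $\mathcal R_l$-class is Borel and finite-to-one, so its distribution has no atoms. Cutting that distribution into $l$ equal parts gives a coloring $\kappa_l$ that is constant on $\mathcal R_l$-classes and has color classes of measure $1/l$. For each $\gamma$ and almost every $\beta$, we eventually have $\kappa_l(\gamma\beta)=\kappa_l(\beta)$. Thus (6) gives (F).

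(b) The preimage of $\Gamma_c$ in $\mathrm{SL}_2(\mathbb R)$ is not discrete, so its closure has a nonzero Lie algebra. This algebra is invariant under conjugation by nontrivial upper and lower unipotent matrices, which generate a Zariski-dense subgroup. It is therefore an ideal, and equals $\mathfrak{sl}_2(\mathbb R)$. So the preimage is dense, and result 3 applies.

The equivariant map $g\mapsto g\cdot\infty$ sends $\eta$ to a measure equivalent to $\lambda$. Pulling sets back by this map and using (6), we find that $\Omega$ is rigid. Since $\nu$ has no atoms, every tuple of distinct points is generic. Theorem 3 completes the proof. ∎

**Remark 2.** Among positive rational $c$, exactly $c=1$ and $c\ge2$ give pattern controllability. For $c=1$, the group $\Gamma_c=\mathrm{PSL}_2(\mathbb Z)$ acts ergodically on the projective line, so colorings with zero leakage are constant. Then no state in $V$ has a two-point distribution, although every distribution can be approximated. Thus small leakage in (F) cannot be replaced by zero leakage. Theorem 4 does not decide transcendental $c\in(0,2)$.

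### B. Undecidability

**Theorem 5.** *No algorithm decides pattern controllability for the following class of systems: stable fourth-order companion ensembles on a finite union of disjoint rational polygons in $\mathbb R^2$, with normalized area, whose poles have rational affine real and imaginary parts on each polygon.*

*Proof.* We use two known facts. First, it is undecidable whether a deterministic two-counter machine halts when started with empty counters [19]. We may assume that the machine empties both counters before halting.

Second, the shears $g_1(s,t)=(s+t,t)$ and $g_2(s,t)=(s,s+t)$ of $\mathbb T^2$ satisfy the expansion inequality of Gabber and Galil [20]: for an absolute constant $C$ and every Borel set $E$,

$$
|E|(1-|E|)\le C\big(|g_1E\triangle E|+|g_2E\triangle E|\big).\tag{7}
$$

Simulating counter machines by piecewise affine maps is standard [21]. Here the simulation will close two loops carrying $g_1$ and $g_2$ exactly when the machine halts.

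*Step 1: From affine maps to an ensemble.* Let $Y\subset\mathbb C$ be a finite union of disjoint rational unit squares. A *link* is an invertible rational affine map $\phi$, restricted to a rational polygon $D_\phi\subset Y$ with $\phi(D_\phi)\subset Y$. Take finitely many links, including the identity on each square.

Let $\Omega$ consist of disjoint rational translates of the $D_\phi$, one for each link. If $\beta$ is the copy of $y\in D_\phi$, assign to it the poles

$$
a_1(\beta)=y+w_1,\qquad a_2(\beta)=\phi(y)+w_2,
$$

and their conjugates. The rational shifts $w_1,w_2$ are chosen so that $Y+w_1$ and $Y+w_2$ are disjoint subsets of the open second quadrant.

Call a sequence of colorings $\psi_l$ of $Y$ *almost invariant* if $|\{y\in D_\phi:\psi_l(y)\ne\psi_l(\phi(y))\}|\to0$ for each link. We claim that (F) holds exactly when some almost invariant sequence has largest class area tending to zero.

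Given such a sequence, the colorings $\psi_l(a_1-w_1)$ verify (F) by (3). Conversely, let $\kappa_l$ verify (F) with tolerance $1/l$. By (3), there are colorings $\psi_l,\psi_l'$ of $Y$ such that

$$
\kappa_l=\psi_l(a_1-w_1)=\psi_l'(a_2-w_2)
$$

outside sets of measure tending to zero. The identity links show that $|\{\psi_l\ne\psi'_l\}|\to0$ and that the largest class area of $\psi_l$ tends to zero. The other links then give almost invariance. This proves the claim.

*Step 2: Encoding a machine.* Take a base square $Y_*$ and a square $Y_{r,q}$ for each machine state $q$ and each $r\in\{1,2\}$. We ignore null sets. In coordinates $[0,1]^2$ on $Y_{r,q}$, the point

$$
\big(2^{-i-1}(1+s),\ 2^{-j-1}(1+t)\big),\qquad 0<s,t<1,
$$

has *configuration* $(q,i,j)$ and *payload* $(s,t)\in\mathbb T^2$. On $Y_*$, the payload is the point itself.

In each of the two copies, realize the instructions by links into the square of the next state. An increment halves the relevant coordinate. A conditional decrement preserves that coordinate on $[1/2,1]$, where the counter is zero, and doubles it on $[0,1/2]$. All these links preserve the payload.

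For each $r$, add a payload-preserving link from $Y_*$ onto the cell of the initial configuration in copy $r$. Also map the cell of the halting configuration in copy $r$ to $Y_*$, applying $g_r$ to the payload. This last map consists of two links on triangles. After adding the identity links, Step 1 gives an ensemble computable from the machine.

*Step 3: The machine halts.* Following its run in copy $r$ expresses $g_r:Y_*\to Y_*$ piecewise as a finite composition of links. Every almost invariant sequence therefore satisfies $|\{\psi_l\ne\psi_l\circ g_r\}|\to0$ on $Y_*$. Summing (7) over the color classes $E_{l,j}$ in $Y_*$ gives $\sum_j|E_{l,j}|^2\to1$. Hence (F) fails.

*Step 4: The machine does not halt.* Define $\theta:Y\to\mathbb T^2$ as follows. On cells of copy $r$ whose configuration leads to the halting configuration in zero or more steps, let $\theta$ be $g_r$ of the payload. Everywhere else, let $\theta$ be the payload.

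A nonhalting configuration leads to the halting configuration exactly when its successor does, and the initial configuration does not. Thus $\theta\circ\phi=\theta$ almost everywhere for every link. Moreover, $\theta$ sends area to a multiple of Haar measure. Pulling back fine partitions of $\mathbb T^2$ gives (F).

The ensemble is therefore pattern controllable exactly when the machine does not halt. ∎

## V. Conclusion

We have characterized pattern controllability of linear ensembles with unlabeled full-state measurements in the weak topology. Ensemble controllability in measure is decided separately at each eigenvalue. Once labels are discarded, the chains formed by shared eigenvalues also matter. They are rich enough to encode discreteness of Hecke groups at algebraic parameters, as well as the halting problem. The corresponding characterizations for partial outputs and for Wasserstein metrics are not addressed here.

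## Appendices

### A. Proof of Proposition 1

The argument uses the approach of [3] and the complex approximation familiar from [4], [5]. Let $b_1,\dots,b_m$ be the columns of $B$. A continuous functional on $L^\infty$ annihilates the states attained at time $T$ exactly when it annihilates all $e^{tA}b_i$ with $0\le t\le T$, or equivalently all $A^kb_i$. By the Hahn–Banach theorem, $V$ is the $L^0$-closure of the states $\sum_ir_i(A)b_i$ with real polynomials $r_i$. In particular, it is independent of $T$.

The identity

$$
P_z\,r(A)b_i=\sum_{k<n}\frac{r^{(k)}(z)}{k!}N_z^kP_zb_i\tag{8}
$$

shows that these states satisfy $P_zx\in V_z$. By (1) and closedness of $V_z$, their almost-everywhere limits do so for almost every $z$. It remains to prove (2), which also gives the converse.

Fix $x$ and $\varepsilon>0$. Let $f(z)$ be the first point of a dense sequence in $\mathbb C^{nm}$ for which $K_zf(z)$ is at distance less than $\rho_z(P_zx)+\varepsilon$ from $P_zx$. Then $f=(f_{k,i})$ is Borel. Put

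$$
y(\beta)=\sum_{z\in\sigma(\beta)}K_z(\beta)f(z).
$$

By (1), the distance from $x$ to $\operatorname{Re}y$ is at most $\int\rho_z(P_zx)\,d\nu+n\varepsilon$. We show that $\operatorname{Re}y\in V$.

By (1) and (8), it suffices to find complex polynomials $r_i$ such that $r_i^{(k)}/k!$ approximates $f_{k,i}$ in $\nu$-measure for all $k<n$. Taking real parts of their coefficients then approximates $\operatorname{Re}y$. For this approximation, we may assume that $f$ is continuous.

Choose a fine square grid whose lines are $\nu$-null. Shrinking its cells slightly gives finitely many disjoint closed squares carrying all but an arbitrarily small part of $\nu$. Near the square with center $z_0$, put

$$
h_i(z)=\sum_{k<n}f_{k,i}(z_0)(z-z_0)^k .
$$

As the mesh tends to zero, $h_i^{(k)}/k!-f_{k,i}$ tends to zero uniformly on the squares. A union of slightly larger disjoint squares has connected complement. Runge's theorem and Cauchy's estimates therefore approximate $h_i$, together with its first $n-1$ derivatives, by polynomials on the original squares. ∎

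### B. Proof of Lemma 2 and Measurability of Leakage

*Zero sets.* Fix $z$ at which $\Omega$ is addressable. We claim that the elements of $V_z$ have only countably many zero sets, up to $\lambda_z$-null sets.

For a set $Z$ of positive measure, let $U(Z)\subset V_z$ consist of the elements vanishing almost everywhere on $Z$. Every set of positive measure has a subset $Z$ of positive measure that maximizes $\dim U(Z)$. On such a subset, each element of $V_z$ is either zero almost everywhere or nonzero almost everywhere. Exhaustion gives a countable partition into such sets $Z_i$, up to a null set.

The zero set of $\phi\in V_z$ is the union of the $Z_i$ with $i\in I(\phi)=\{i:\phi\in U(Z_i)\}$. By finite dimensionality, $U_\phi=\bigcap_{i\in I(\phi)}U(Z_i)$ equals a finite subintersection, so it takes countably many values. It determines the zero set, because $I(\phi)=\{i:U_\phi\subset U(Z_i)\}$. This proves the claim.

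*Genericity at one eigenvalue.* Since $P_z(\beta)\neq0$ for $\lambda_z$-almost every $\beta$, Fubini's theorem gives (G1) for almost every $\mathbf v$. If (G1) holds and $P_zv_\kappa\in V_z$, then $\{\kappa=j\}$ is the zero set of $P_zv_\kappa-P_zv_j\in V_z$. Hence $\kappa$ belongs to a countable family independent of $\mathbf v$.

For each nonaddressable $\kappa$ in this family, $\{\mathbf v:P_zv_\kappa\in V_z\}$ is a proper real subspace. Thus (G1) and (G2) hold at $z$ for almost every $\mathbf v$.

*Measurability.* Condition (G1) is Borel in $(z,\mathbf v)$. Given (G1), condition (G2) fails exactly when some $\xi\in\mathbb C^{nm}$ satisfies $K_z\xi\in\{P_zv_1,\dots,P_zv_k\}$ almost everywhere for $\lambda_z$, and

$$
\rho_z\big(\mathbf 1_{\{K_z\xi=P_zv_j\}}P_ze_i\big)>0\quad\text{for some }i,j.
$$

This is a Borel condition on $(z,\mathbf v,\xi)$, since $\rho_z$ can be computed as a countable infimum. The exceptional pairs $(z,\mathbf v)$ therefore form an analytic set, which is universally measurable [14]. Fubini's theorem now proves Lemma 2.

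Similarly, $\mathcal L_z(\kappa)\le t$ holds exactly when there are matrices $\Xi_1,\dots,\Xi_k\in\mathbb C^{nm\times n}$ with two properties. First, $\lambda_z$-almost everywhere, one of the $K_z\Xi_j$ equals $P_z$ and the others vanish. Second, $\lambda_z(K_z\Xi_\kappa\ne P_z)\le t$. So the sublevel sets of $z\mapsto\mathcal L_z(\kappa)$ are analytic, and this function is $\nu$-measurable. ∎
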